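# On the Computational Cost of Confidence-Based Rejection in Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the two standard approaches to classification with rejection by their computational cost. The input is Gaussian, the labels are arbitrary, and the goal is a rule with affine scores whose 0-1-$c$ risk is at most the error of the best linear classifier plus $\epsilon$. First, we show that a classifier-rejector pair reaches this goal in polynomial time, for every fixed number of classes $K$ and rejection cost $c<1/2$. For $K=2$, the learned pair is a confidence-based rule. Next, we show that for every $K\ge3$ and $c>0$, no polynomial-time algorithm reaches the goal by thresholding the largest softmax output, under a standard lattice assumption. For $c>1/K$, the same holds for every label-symmetric function of the softmax output. We also give an unconditional lower bound for statistical query algorithms. The two approaches are thus computationally separated, and the separation begins at three classes.

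## 1 Introduction

In classification with rejection, a learner may decline to predict and pay a cost $c$ instead [2]. Two approaches are common. The *confidence-based* approach trains a classifier and rejects when its output indicates low confidence [3, 4, 5]. The *classifier-rejector* approach gives the rejector parameters of its own, with the aim of coping with model misspecification [6].

Ni et al. [1] compared the approaches in the multiclass case through calibration. They observed that the Bayes-optimal rejector depends only on the largest class probability, and that natural classifier-rejector losses fail to respect this when $K>2$. Thresholding the softmax output respects it by construction. They proved that this rule is calibrated under the cross-entropy (CE) loss, and it performed best in their experiments.

Calibration concerns minimization over all measurable functions, so it does not address misspecification. This leaves a basic question: when the model is wrong, what is lost by building the form of the Bayes-optimal rejector into the rule? Expressive power can certainly be lost [6]. We show that tractability can also be lost, even against a benchmark that confidence-based rules can express exactly.

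We first analyze the classifier-rejector approach and give a polynomial-time algorithm whose rejector has only $K$ parameters of its own. We then analyze the confidence-based approach and prove a lower bound that is independent of the training method. It applies to every surrogate loss, temperature and choice of threshold. Table 1 summarizes the results.

**Table 1.** Complexity of reaching 0-1-$c$ risk $\mathrm{OPT}+\epsilon$, for fixed $K$ and $c\in(0,1/2)$.

| Rejector | $K=2$ | $K\ge3$ |
|---|---|---|
| Threshold on the largest softmax output | polynomial | hard for every $c$ |
| Any symmetric function of the softmax output | polynomial | hard for $c>1/K$ |
| Rejector with its own bias vector | polynomial | polynomial |

## 2 Preliminaries

This section fixes the setting and reviews earlier work.

### 2.1 Problem setting

Let $\mathcal Y=\{1,\dots,K\}$. We observe i.i.d. samples $(x,y)$ with $x\sim N(0,I_d)$ and arbitrary class probabilities $\eta_y(x)=p(y|x)$. A classifier $f$ and a rejector $r$ define a rule $h$, which outputs the reject symbol $\bot$ if $r(x)\le0$ and outputs $f(x)$ otherwise. The 0-1-$c$ loss and risk are

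$$
\ell_c(a,y)=\begin{cases}c&(a=\bot),\\ \mathbb 1_{[a\ne y]}&(a\in\mathcal Y),\end{cases}
\qquad R_c(h)=\mathbb E\,\ell_c(h(x),y).
$$

Ties in an argmax go to the smallest index. Our benchmark is

$$
\mathrm{OPT}=\inf_W\ \mathbb P\big(\operatorname{argmax}_j (Wx)_j\ne y\big),
$$

where $W$ ranges over $K\times d$ matrices with distinct rows. We compare two families of rules. Both use the classifier $f(x)=\operatorname{argmax}_y g_y(x)$ with affine scores $g(x)=Vx+b$.

**Definition 1 (Confidence-based rule).** A rule is *confidence-based* if it rejects exactly when $\operatorname{softmax}(g(x))\in S$, for a Borel set $S$ invariant under permutations of the labels. It is a *CE rule* if $S=\{p:\max_y p_y\le\tau\}$ for some $\tau$.

The rule analyzed in [1] for the CE loss has $\tau=1-c$. Thresholding the entropy, or the gap between the two largest scores, also gives a confidence-based rule.

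**Definition 2 (Two-bias pair).** A classifier-rejector pair is a *two-bias pair* if, for some $b'\in\mathbb R^K$,

$$
r(x)=(Vx+b')_{f(x)}-\max_{y\ne f(x)}(Vx+b')_y .
$$

Such a pair rejects when replacing $b$ by $b'$ changes the predicted label.

### 2.2 Efficient learnability

**Definition 3 (Efficient learnability).** Fix $K$ and $c$. A family of rules is *efficiently learnable* if some algorithm does the following for every distribution as above. In time polynomial in $d$ and $1/\epsilon$, it outputs an efficiently evaluable rule $h$ in the family, and $R_c(h)\le\mathrm{OPT}+\epsilon$ with probability at least $0.9$.

Each of our families contains all linear classifiers without rejection, up to null sets. Empirical risk minimization therefore meets the risk bound with polynomially many samples, and only computation is at issue. As is customary for Gaussian inputs, we ignore numerical precision.

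A *statistical query* (SQ) algorithm sees no samples. It asks for expectations of $[-1,1]$-valued functions of $(x,y)$ and receives them up to an additive tolerance.

### 2.3 Related work

#### 2.3.1 Confidence-based approach

Calibrated losses were given in [3, 4] for two classes and in [1, 5] for more. Fumera et al. [8] proposed label-dependent thresholds to compensate for errors in estimated probabilities. Two-bias pairs break the symmetry between labels in a related way, and our results give a computational reason for doing so.

#### 2.3.2 Classifier-rejector approach

Cortes et al. [6] showed that a separate rejector can represent better rules. Mao et al. [7] constructed calibrated multiclass losses, answering a question of [1]. Mozannar et al. [9] proved distribution-free hardness of fitting linear classifier-rejector pairs for deferral. Bousquet and Zhivotovskiy [10] obtained fast statistical rates against a benchmark that does not reject. We take from them this type of benchmark and the device of rejecting where two classifiers disagree. We know of no published computational separation between the two approaches.

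#### 2.3.3 Agnostic learning without rejection

Reaching $\mathrm{OPT}+\epsilon$ without rejection has SQ complexity $d^{\Omega(1/\epsilon^2)}$ already for $K=2$ [11], and it is hard under lattice assumptions [12, 13]. Faster algorithms relax the guarantee. Daniely [14] obtained $(1+\mu)\mathrm{OPT}+\epsilon$ for halfspaces, and [18] studies this guarantee for multi-index models. For multiclass linear classifiers, the known bounds include:

- $O(\mathrm{OPT})+\epsilon$ in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(K/\epsilon)}$ [15];
- $\tilde O(K^{3/2}\sqrt{\mathrm{OPT}})+\epsilon$ [16] and $\tilde O(K\,\mathrm{OPT})+\epsilon$ [17] in polynomial time.

Our algorithm draws on localized polynomial approximation [14], the iterative search for directions [15], the resampling of directions of low influence [19], and approximation through noise sensitivity [20].

## 3 An analysis of the classifier-rejector approach

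In this section, we show that two-bias pairs are efficiently learnable for any fixed number of classes.

**Theorem 4 (Efficient learning of a classifier-rejector pair).** *Fix $K\ge2$ and $c\in(0,1/2)$, and let $\gamma=1/2-c$. There is an algorithm that, with probability at least $0.9$, outputs a two-bias pair $h$ with*

$$R_c(h)\le\mathrm{OPT}+\epsilon .$$

*It runs in time $d^{O(D)}(2/\epsilon)^{O_{K,\gamma}(1)}$, where $D=\mathrm{poly}(K)\,\gamma^{-2}\log^2(1/\gamma)$.*

The proof is given in Appendix A. It requires no balance between the classes and no conditioning of the weight matrix.

**Corollary 5 (Binary case).** *For $K=2$ and every $c\in(0,1/2)$, CE rules are efficiently learnable.*

To see this, let $u=(Vx)_1-(Vx)_2$, $a=b_1-b_2$ and $a'=b'_1-b'_2$. The numbers $u+a$ and $u+a'$ have the same nonzero sign exactly when

$$|u+(a+a')/2|>|a-a'|/2 .$$

The algorithm draws $b,b'$ from a continuous distribution, so ties are null events. Its output is therefore a CE rule with scores $Vx+(b+b')/2$.

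We derive Theorem 4 from a more general result, in which the competing rule may also reject.

**Definition 6 (Decoder).** A Borel map $F:\mathbb R^k\to\mathcal Y\cup\{\bot\}$ is a *decoder* if every set $A_y=F^{-1}(y)$, $y\in\mathcal Y$, is convex and satisfies $\lambda A_y\subseteq A_y$ for all $\lambda\ge1$.

Examples are the argmax, the CE rule, the one-versus-all (OVA) rule of [1], and the argmax of $K$ scores combined with the sign of an additional rejector score. For actions $a,a'$, let $a\sqcap a'=\bot$ if they are two different labels, and let $a\sqcap a'=a$ otherwise.

**Theorem 7 (Competing with rules that reject).** *Fix an efficiently computable decoder $F$, and $c,\gamma>0$ with $c+\gamma\le1/2$. Given $B\ge1$ and $\sigma,\epsilon\in(0,1]$, an algorithm outputs $V,b,b'$ such that, with probability at least $0.9$, the rule $h(x)=F(Vx+b)\sqcap F(Vx+b')$ satisfies*

$$
R_c(h)\le\inf_{\|W\|_F\le B}\mathbb E\,\ell_{c+\gamma}\big(F(Wx+\sigma\zeta),y\big)+\epsilon .
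$$

*Here $\zeta\sim N(0,I_k)$ is independent of $(x,y)$. The running time is $d^{O(D)}\big(2B/(\sigma\epsilon)\big)^{O_{K,k,\gamma}(1)}$, where $D=\mathrm{poly}(K,k)\,\gamma^{-2}\log^2(1/\gamma)$.*

The perturbed benchmark resembles that of smoothed agnostic learning [21]. Our running time is polynomial in $1/\sigma$, which lets us remove the perturbation in Theorem 4.

The idea is as follows. The algorithm models the unknown scores $Wx$ by $Vx+C\xi$, where $\xi$ is fresh Gaussian noise. Let $\theta$ be the probability that two draws of $\xi$ fail to produce the same label. Low-degree moments of the data suggest a bounded number of ways to refine $(V,C)$. If none of them improves the model, then the randomized rule is as good as $W$ up to a small multiple of $\theta$. Rejecting where two draws disagree saves $\gamma\theta/2$, which pays for this error. Both quantities scale with $\theta$, so the required degree does not depend on $\epsilon$.

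## 4 An analysis of the confidence-based approach

In this section, we show that Corollary 5 fails for every $K\ge3$. We reduce from the testing problem that underlies the hardness of agnostic learning *without* rejection.

**Definition 8 (Halfspace detection).** We are given samples $(x',s)\in\mathbb R^d\times\{\pm1\}$ with $x'\sim N(0,I_d)$. *Detection at level $\delta$* is the task of distinguishing the following cases with probability at least $2/3$.

- *Null:* $s$ is a fair coin independent of $x'$.
- *Alternative:* $\mathbb E[s\operatorname{sign}(v^\top x')]\ge\delta$ for some unit vector $v$.

**Theorem 9 (Hardness of confidence-based rejection).** *Fix $K\ge3$ and $c\in(0,1/2)$. Consider a learner that, with probability at least $0.9$, outputs $h$ with $R_c(h)\le\mathrm{OPT}+\epsilon$. Assume that either*

1. *its output is a CE rule, or*
2. *its output is any confidence-based rule, and $c>1/K$.*

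*Then there is $\delta_0(K,c)>0$ such that detection in $\mathbb R^d$ at any level $\delta\le\delta_0$ can be solved with one call to the learner, in dimension $d+K$ and with $\epsilon=\delta^{4K+4}$. The reduction takes polynomial time, and it turns an SQ learner into an SQ test.*

**Corollary 10 (Separation of the two approaches).** *Assume that no polynomial-time quantum algorithm approximates the lattice problem GapSVP within polynomial factors. Then, for every $c\in(0,1/2)$:*

- *Two-bias pairs are efficiently learnable for every $K$.*
- *CE rules are efficiently learnable if and only if $K=2$.*
- *Confidence-based rules are not efficiently learnable if $K>1/c$.*

**Corollary 11 (Unconditional SQ lower bound).** *In either case of Theorem 9, fix a sufficiently small $\epsilon$. For all large $d$, an SQ learner making $q$ queries of tolerance $\nu$ must have*

$$q/\nu^2\ge d^{\,\Omega(\epsilon^{-1/(2K+2)})}.$$

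The proofs are given in Appendix B.

The difference between the binary and multiclass cases has a simple explanation. Take a symmetric linear classifier, and hide the detection problem in a thin noisy band along the boundaries of class 1. Keep all other labels clean. A rule that competes with $\mathrm{OPT}$ must either exploit the hidden halfspace or profit from rejecting the band.

A label-symmetric rejector cannot single out this band. It must reject equally along all $\binom K2$ boundaries, of which only a fraction $2/K$ are noisy. The error rate on the rejected points is then about $1/K$ at most, so rejection does not pay when $c>1/K$. For $K=2$, no cost below $1/2$ meets this condition. For CE rules, unequal weight norms make the noisy fraction as small as we wish, which covers every $c>0$.

**Remark 1.** The hard distributions are only slightly misspecified: a linear classifier has error $\epsilon^{\Omega(1)}$ on them.

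**Remark 2.** Case 2 covers the OVA rule when the scores are constrained to sum to zero. It does not cover unconstrained OVA scores. Adding a common affine function to such scores changes the rejector and leaves the classifier unchanged, so that rejector has parameters of its own.

## 5 Conclusion

We showed that the two approaches to rejection differ in computational power. With two classes, a confidence threshold suffices to compete with the best linear classifier in polynomial time. With three or more, learning with a softmax threshold is hard, while a rejector with $K$ parameters of its own restores tractability. The symmetry that makes calibration easy in [1] is what causes this hardness.

Our algorithm relies on Gaussian inputs, and its exponents are too large for practical use. The lower bounds concern affine scores. They leave open the unconstrained OVA rule and general confidence scores with $c\le1/K$.

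## A Proofs for the classifier-rejector approach

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

### A.1 Estimates relative to the disagreement probability

We use two facts about $\omega\sim N(0,I_m)$. First, Markov's inequality gives $\mathbb P(|\omega|\ge t)\le2^{m/2}e^{-t^2/4}$. Second, call $S$ *star-shaped* if $tS\subseteq S$ for $0<t\le1$. For such $S$ and nondecreasing $\phi\ge0$,

$$
\mathbb E[\phi(|\omega|)\mathbb 1_S]\le\mathbb E[\phi(|\omega|)]\,\mathbb P(S).\tag{1}
$$

Indeed, the radius is independent of the direction, and $\mathbb 1_S$ is nonincreasing along each ray. Chebyshev's association inequality then gives (1).

Let $F$ be a decoder. Let $z$ be a centered Gaussian vector in $\mathbb R^k$ with any covariance, and let $\xi,\xi'\sim N(0,I_k)$, all independent. Put $A(z)=A_{F(z)}$ if $F(z)\ne\bot$, and $A(z)=\emptyset$ otherwise. Define

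$$
\theta=1-\mathbb P\big(F(z+\xi)=F(z+\xi')\ne\bot\big),\qquad q(z)=\mathbb P\big(z+\xi\notin A(z)\mid z\big).
$$

**Lemma 12.** *We have $\mathbb E\,q(z)\le2\theta$ and $\mathbb E\sqrt{q(z)}\le M\theta$, where $M=6\cdot4^k$.*

*Proof.* Let $p_y=\mathbb P(z+\xi\in A_y\mid z)$. If $y\ne F(z)$, then $A_y$ is convex and misses $z$, so $p_y\le1/2$. Hence $\sum_yp_y^2\le(1-q)+q/2$, which proves the first claim.

Let $q_3(z)=\mathbb P(z+3\xi\notin A(z)\mid z)$. Since $3A_y\subseteq A_y$, we have $q_3(z)\le q(z/3)$. The law of $z/3$ is at most $3^k$ times the law of $z$. Thus $\mathbb E\,q_3(z)\le2\cdot3^k\theta$.

Let $t$ be the distance from $z$ to the complement of $A(z)$. Then $q(z)\le2^{k/2}e^{-t^2/4}$. A supporting halfspace of $A(z)$ gives

$$
q_3(z)\ge\int_0^\infty\frac{e^{-(t/3+u)^2/2}}{\sqrt{2\pi}}\,du\ge\frac{e^{-t^2/9}}{2\sqrt2},
$$

which also holds trivially if $A(z)$ is empty or all of $\mathbb R^k$. Therefore $\sqrt{q(z)}\le3\cdot2^{k/4}q_3(z)$. Taking expectations proves the second claim. ∎

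**Lemma 13 (Relative stability).** *Let $e$ be centered and jointly Gaussian with $(z,\xi)$, with $\operatorname{Cov}(e)\preceq\beta^2I$ and $\beta\le1/2$. Put $L=2\sqrt{2k+\log(1/\beta)}$. If $12KkL\beta\le1$, then*

$$
p:=\mathbb P\big(F(z+\xi+e)\ne F(z+\xi)\big)\le52KkL\beta\,\theta .
$$

*Proof.* Let $a=L\beta$ and $Q=[-a,a]^k$. Let $E$ be the event that $F$ is not constant on $z+\xi+Q$, and let $S$ be the event $z+\xi+Q\not\subseteq A(z)$. Then $E\subseteq S$ and $\mathbb P(S)\le2\theta+\mathbb P(E)$. By Definition 6, $S$ is star-shaped in $(z,\xi)$.

On $E$, the point $z+\xi$ lies in $(A_y+Q)\setminus\{u:u+Q\subseteq A_y\}$ for some $y$. Dilating and eroding $A_y$ one coordinate at a time splits this set into $2k$ layers, two for each coordinate $i$. By convexity, a layer for coordinate $i$ meets each line in direction $i$ in length at most $2a$.

Fix $z$ and all coordinates of $\xi$ except $\xi_i$. The values of $\xi_i$ for which $S$ fails form an interval, possibly empty, that is disjoint from every layer. Let $t$ be the distance from $0$ to the complement of this interval, and let $\varphi$ be the standard normal density. Each layer for coordinate $i$ has conditional probability at most $2a\varphi(t)$.

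The complement of the interval contains $(t,\infty)$ or $(-\infty,-t)$. Since $\varphi(t)=\int_t^\infty u\varphi(u)\,du$, the number $\varphi(t)$ is at most the conditional expectation of $|\xi_i|\mathbb 1_S$. Summing over the layers and applying (1) in dimension $2k$ gives

$$
\mathbb P(E)\le4aK\,\mathbb E\Big[\sum_i|\xi_i|\mathbb 1_S\Big]\le4aK\sqrt k\sqrt{2k}\,\mathbb P(S)\le6aKk\big(2\theta+\mathbb P(E)\big).
$$

As $6aKk\le1/2$, we obtain $\mathbb P(E)\le24aKk\theta$.

Now write $(z,\xi,e)$ as a linear image of $\omega\sim N(0,I_{3k})$, so that $|e|\le\beta|\omega|$. Let $S'$ be the event that $z+\xi$ or $z+\xi+e$ lies outside $A(z)$. It is star-shaped, contains the event defining $p$, and has probability at most $2\theta+p$. Also $\mathbb P(|\omega|>L)\le\beta$. By (1),

$$
p\le\mathbb P(E)+\mathbb P(S',\,|\omega|>L)\le24aKk\theta+\beta(2\theta+p).
$$

Rearranging proves the claim. ∎

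### A.2 The algorithm

Define the Hermite tensors on $\mathbb R^m$ by

$$e^{t^\top u-|t|^2/2}=\sum_j\langle H_j(u),t^{\otimes j}\rangle/\sqrt{j!}.$$

Under the standard Gaussian measure, every square-integrable $\phi$ has the orthogonal expansion $\sum_j\langle\hat\phi_j,H_j\rangle$, with $\hat\phi_j=\mathbb E[\phi H_j]$ and $\sum_j|\hat\phi_j|^2=\mathbb E\phi^2$. We also have $\mathbb E|H_j|^2\le m^j$, and $H_j(Uu)=U^{\otimes j}H_j(u)$ whenever $UU^\top=I$.

Put $\kappa=\gamma/10$, and choose $\beta\le1/2$ with $52KkL\beta\le\kappa$. We can take $\beta^{-2}=\mathrm{poly}(K,k)\gamma^{-2}\log(1/\gamma)$. Set

$$
\rho=1-\frac{\beta^2}2,\quad D=\Big\lceil\frac2{\beta^2}\log\frac{(K+1)M}\kappa\Big\rceil,\quad\alpha=\min\Big\{\frac\beta{6k},\frac\kappa{8kKMD}\Big\},\quad\nu=\frac\epsilon{8D}.
$$

The algorithm builds a tree of depth $J=\lceil(2k\log(B/\sigma)+1)/\alpha^2\rceil$. A node is a pair $(V,C)$, with $V\in\mathbb R^{k\times d}$ and invertible $C\in\mathbb R^{k\times k}$. The root is $(0,BI)$. Each node is processed as follows, using a fresh sample for each depth.

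1. Let $P$ be the orthogonal projector onto $\ker V$. For $1\le j\le D$, compute the empirical version $\hat T_j$ of the $k^j\times d^j$ matrix
$$
T_j=\mathbb E\Big[\ell_{c+\gamma}\big(F(Vx+C\xi),y\big)\,H_j(\xi)\,\big(P^{\otimes j}H_j(x)\big)^\top\Big],
$$
where $\xi\sim N(0,I_k)$ is independent of $(x,y)$.

2. Take a singular value decomposition $\hat T_j=\sum_ls_lu_lw_l^\top$. Reshape $w_l$ into a $d\times d^{j-1}$ matrix $\bar w_l$, and put $G_j=\sum_ls_l\bar w_l\bar w_l^\top$. Then $\operatorname{tr}G_j=\|\hat T_j\|_*$.

3. Let $\mathcal V$ consist of an orthonormal basis of the row space of $V$, together with the top $\min\{d,\lceil\alpha^{-2}\rceil\}$ unit eigenvectors of every $G_j$.

4. Create the children
$$
(V\pm\alpha Ce_iv^\top,\ C)\qquad\text{and}\qquad\big(V,\ C(I\pm\alpha uu^\top)^{-1/2}\big).
$$
Here $e_i$ ranges over the standard basis of $\mathbb R^k$, $v$ over $\mathcal V$, and $u$ over the vectors $e_i$ and $(e_i+e_l)/\sqrt2$ with $i\ne l$.

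5. Draw $\lceil20/\epsilon\rceil$ independent pairs $(\xi,\xi')$, and add the corresponding rules
$$h_{\xi,\xi'}(x)=F(Vx+C\xi)\sqcap F(Vx+C\xi')$$
to a list.

The output is the listed rule with the least empirical 0-1-$c$ risk on a further sample. The number of children of a node is bounded in terms of $K,k,\gamma$. Hence the tree has $(2B/\sigma)^{O_{K,k,\gamma}(1)}$ nodes.

### A.3 Stationary nodes

Fix $W$ with $\|W\|_F\le B$, and let $R_W=\mathbb E\,\ell_{c+\gamma}(F(Wx+\sigma\zeta),y)$. For a node $(V,C)$, define

$$
Z=C^{-1}[\,W-V,\ \sigma I\,]\in\mathbb R^{k\times(d+k)},\qquad\Phi(V,C)=2\log|\det C|+\|Z\|_F^2 .
$$

With $\tilde x=(x,\zeta)$, we have $Wx+\sigma\zeta=Vx+CZ\tilde x$. Call the node *stationary* if none of the moves in step 4 decreases $\Phi$ by at least $\alpha^2$.

**Lemma 14.** *If a node is stationary and $\|\hat T_j-T_j\|_*\le\nu$ for all $j\le D$, then*

$$\mathbb E_{\xi,\xi'}R_c(h_{\xi,\xi'})\le R_W+\epsilon/4.$$

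*Proof.* We apply Section A.1 to the decoder $F_C(u)=F(Cu)$ and to $z=C^{-1}Vx$. Put

$$\phi_{z,y}(\xi)=\ell_{c+\gamma}(F_C(z+\xi),y),\qquad R_0=\mathbb E\,\phi_{z,y}(\xi),$$

where $\xi$ is independent of $(x,y)$. Vectors in $\mathbb R^d$ are padded with zeros when needed.

*Step 1: consequences of stationarity.* A move of the first type changes $\Phi$ by $\alpha^2\mp2\alpha(Zv)_i$. Hence $|(Zv)_i|<\alpha$ for all $i$ and all $v\in\mathcal V$.

A move of the second type changes $\Phi$ by

$$
\pm\alpha\,u^\top ZZ^\top u-\log(1\pm\alpha)\le\pm\alpha\,u^\top(ZZ^\top-I)u+\alpha^2 .
$$

Hence $|u^\top(ZZ^\top-I)u|<2\alpha$ for each allowed $u$. Every entry of $ZZ^\top-I$ is then at most $4\alpha$ in absolute value, so $\|ZZ^\top-I\|\le4k\alpha$.

Let $\Pi$ project onto the row space of $V$, and put $Z'=Z(I-\Pi)$. Since $\|Z\Pi\|\le k\alpha$, the singular values of $Z'$ lie within $5k\alpha$ of $1$. Thus $Z_0=(Z'Z'^\top)^{-1/2}Z'$ satisfies

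$$
Z_0Z_0^\top=I,\qquad Z_0\Pi=0,\qquad\|Z-Z_0\|\le6k\alpha\le\beta,\qquad|Z_0v|\le7k\alpha\quad(v\in\mathcal V).
$$

In particular, $Z_0\tilde x$ is standard Gaussian and independent of $z$, although it may depend on $y$. Lemma 13 with $e=(Z-Z_0)\tilde x$ gives

$$
|R_W-\mathbb E\,\phi_{z,y}(Z_0\tilde x)|\le\kappa\theta .\tag{2}
$$

*Step 2: polynomial approximation.* For each action $a$, let $\chi_{z,a}(\xi)=\mathbb 1_{[F_C(z+\xi)=a]}$. Let

$$U_\rho\chi(\xi)=\mathbb E_{\xi'}\chi\big(\rho\xi+\sqrt{1-\rho^2}\,\xi'\big).$$

This operator multiplies the $j$th Hermite coefficient by $\rho^j$. Let $\pi_{z,a}$ be the truncation of $U_\rho\chi_{z,a}$ to degree $D$.

The vector $(\rho-1)\xi+\sqrt{1-\rho^2}\,\xi'$ has covariance $\beta^2I$. Lemma 13 therefore gives $\sum_a\mathbb E|\chi_{z,a}-U_\rho\chi_{z,a}|\le2\kappa\theta$. Since $\operatorname{Var}(\chi_{z,a}\mid z)\le q(z)$, Lemma 12 gives

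$$
\sum_a\mathbb E|U_\rho\chi_{z,a}-\pi_{z,a}|\le(K+1)\rho^DM\theta\le\kappa\theta .
$$

Put $p_{z,y}=\sum_a\ell_{c+\gamma}(a,y)\pi_{z,a}$. We have $|\phi_{z,y}-p_{z,y}|\le\sum_a|\chi_{z,a}-\pi_{z,a}|$, and the right side does not involve $y$. Hence

$$
\mathbb E\,|\phi_{z,y}(Z_0\tilde x)-p_{z,y}(Z_0\tilde x)|\le3\kappa\theta .\tag{3}
$$

*Step 3: the low-degree terms.* Let $Z_1$ consist of the first $d$ columns of $Z_0$, so that $Z_1=Z_1P$. The generating function shows that $\mathbb E_\zeta H_j(Z_0\tilde x)=Z_1^{\otimes j}H_j(x)$. Therefore

$$
\mathbb E\,p_{z,y}(Z_0\tilde x)=R_0+\sum_{j=1}^D\rho^j\langle T_j,Z_1^{\otimes j}\rangle .\tag{4}
$$

Conditioning on $z$ gives

$$
T_j=\mathbb E_z\sum_{l\in\mathcal Y}(\hat\phi_{z,l})_j\ \mathbb E\big[\mathbb 1_{[y=l]}P^{\otimes j}H_j(x)\mid z\big]^\top .
$$

Each summand has rank at most one. Its first factor has norm at most $\sqrt{q(z)}$. Its second has norm at most $1$ by Bessel's inequality, since $Px$ is standard Gaussian on $\ker V$ and independent of $z$. Lemma 12 now gives $\|T_j\|_*\le KM\theta$.

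Since $\|Z_1\|\le1$, the Cauchy–Schwarz inequality yields

$$
|\langle\hat T_j,Z_1^{\otimes j}\rangle|\le\sum_ls_l\|Z_1\bar w_l\|_F\le\big(\operatorname{tr}G_j\cdot\operatorname{tr}(Z_1G_jZ_1^\top)\big)^{1/2}.
$$

The eigenvectors of $G_j$ placed in $\mathcal V$ satisfy $|Z_1v|\le7k\alpha$. All other eigenvalues are at most $\alpha^2\operatorname{tr}G_j$, and $\|Z_1\|_F^2\le k$. So $\operatorname{tr}(Z_1G_jZ_1^\top)\le50k^2\alpha^2\operatorname{tr}G_j$. It follows that

$$
|\langle T_j,Z_1^{\otimes j}\rangle|\le8k\alpha(KM\theta+\nu)+\nu\le\kappa\theta/D+2\nu .
$$

Together with (2)–(4), this gives

$$
R_0\le R_W+5\kappa\theta+2D\nu=R_W+\gamma\theta/2+\epsilon/4.\tag{5}
$$

*Step 4: the gain from rejection.* For actions $a,a'$, consider the difference

$$
\ell_{c+\gamma}(a,y)+\ell_{c+\gamma}(a',y)-\ell_c(a\sqcap a',y)-\ell_c(a'\sqcap a,y).
$$

It is zero if $a=a'\ne\bot$. It is at least $1-2c\ge2\gamma$ if $a,a'$ are different labels, and at least $\gamma$ if either is $\bot$. Since $\xi,\xi'$ are exchangeable, $\mathbb E R_c(h_{\xi,\xi'})\le R_0-\gamma\theta/2$. Combining this with (5) proves the lemma. ∎

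### A.4 Proof of Theorem 7

Choose $W$ within $\epsilon/4$ of the infimum. At the root, $\Phi\le2k\log B+k+1$. At any node, if $s_i$ are the singular values of $C$, then

$$
\Phi\ge\sum_i\big(\log s_i^2+\sigma^2/s_i^2\big)\ge2k\log\sigma+k .
$$

Starting at the root, repeatedly follow the first child that decreases $\Phi$ by at least $\alpha^2$. This path reaches a stationary node by depth $J$.

The node of the path at a given depth depends only on samples from earlier depths. With $n$ samples per depth, its estimates satisfy

$$
\mathbb E\|\hat T_j-T_j\|_*^2\le k^j\,\mathbb E\|\hat T_j-T_j\|_F^2\le k^{2D}d^D/n .
$$

Take $n=\lceil30(J+1)Dk^{2D}d^D/\nu^2\rceil$. By Markov's inequality, all estimates on the path are within $\nu$, except with probability $1/30$. Lemma 14 then applies at the last node.

At that node, each random rule has risk above $R_W+\epsilon/2$ with probability at most $1/(1+\epsilon/4)$. So one of its listed rules has risk at most $R_W+\epsilon/2$, except with probability $1/30$.

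Finally, by Hoeffding's inequality, polynomially many samples estimate all listed risks within $\epsilon/8$, except with probability $1/30$. Selection therefore loses at most $\epsilon/4$. Each node takes time $d^{O(D)}$ times a polynomial in $n$, which gives the stated running time. ∎

### A.5 Proof of Theorem 4

We apply Theorem 7 with $F=\operatorname{argmax}$, $k=K$ and accuracy $\epsilon/2$. Almost surely, its output agrees with a two-bias pair outside a null set. It remains to choose $B$ and $\sigma$.

Let $W$ have distinct rows $w_1,\dots,w_K$, and put $\delta=\epsilon/(2K^3)$. Take a Euclidean minimum spanning tree of the rows, with edge lengths $l_1\ge\dots\ge l_{K-1}$. Keep the direction of each edge and replace the lengths by

$$
l'_1=1,\qquad l'_{a+1}=l'_a\max\{l_{a+1}/l_a,\ \delta\}.
$$

Placing $w'_1=0$ defines a matrix $W'$ with $\|W'\|_F\le K^2$. Put $\sigma=\delta^K$.

Fix $i\ne j$, and let $a$ be the smallest edge index on the tree path between them. Minimality of the tree gives $|w_i-w_j|\ge l_a$. For $b>a$, the ratios $l_b/l_a$ and $l'_b/l'_a$ are either equal or both at most $\delta$. Also $\sigma/l'_a\le\delta$. Hence the two linear forms in $(x,\zeta)$,

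$$
\frac{(w_i-w_j)^\top x}{l_a}\qquad\text{and}\qquad\frac{(w'_i-w'_j)^\top x+\sigma(\zeta_i-\zeta_j)}{l'_a},
$$

have coefficient vectors within $2K\delta$ of each other, and the first has norm at least $1$. Their signs differ with probability at most $\arcsin(2K\delta)/\pi\le K\delta$.

A union bound shows that $Wx$ and $W'x+\sigma\zeta$ have different argmax with probability at most $K^3\delta=\epsilon/2$. Thus $B=K^2$ and $\sigma=\delta^K$ suffice. ∎

## B Proofs for the confidence-based approach

In this appendix, implicit constants depend only on $K$ and $c$.

### B.1 Construction

Let $w=\delta^{4K}$. Given a detection sample $(x',s)$, draw $z\sim N(0,I_K)$ independently and put $x=(z,x')$. Define

$$
g^\circ=(\Lambda z_1,z_2,\dots,z_K),\quad f^\circ=\operatorname{argmax}_yg^\circ_y,\quad j(z)=\operatorname{argmax}_{j\ge2}z_j,\quad\Delta=\Lambda z_1-z_{j(z)} .
$$

In case 2 of Theorem 9, take $\Lambda=1$. In case 1, take $\Lambda=K/(2cp_K)$. Here $p_K\in(0,1)$ depends only on $K$ and is chosen so that, for $0<t\le1$,

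$$
\mathbb P\big(z_2\in[1,2],\ |z_3-z_2|\le t/2,\ z_j\in[-1,0]\text{ for all }j\ne2,3\big)\ge2p_Kt.\tag{6}
$$

Let $N=\{|\Delta|\le w\}$, so that $\mathbb P(N)=O(w)$. Generate the label as follows.

- Outside $N$, set $y=f^\circ$.
- If $|\Delta|\le\delta^2w/4$, set $y=1$ when $s=1$, and $y=j(z)$ otherwise.
- In the rest of $N$, choose between $1$ and $j(z)$ with a fair coin.

### B.2 Confidence-based rejection does not pay under the null

**Lemma 15.** *Under the null, for sufficiently small $w$, every rule $h$ allowed in the relevant case of Theorem 9 satisfies*

$$
R_c(h)\ge\tfrac12\mathbb P(N)-O(w^{1+1/K}).
$$

*Proof.* Let $g$, $f$ and $E$ be the scores, the classifier and the rejection event of $h$. Under the null, every prediction in $N$ has conditional error at least $1/2$. Hence

$$
R_c(h)-\tfrac12\mathbb P(N)\ge c\,\mathbb P(E)-\tfrac12\mathbb P(E\cap N).\tag{7}
$$

We may assume $R_c(h)\le\mathbb P(N)/2$. Then $\mathbb P(E)=O(w)$ and $\mathbb P(f\ne f^\circ)=O(w)$. The scores involve at most $K$ directions of $x'$, and the label involves none. After a rotation, we may therefore take $x\in\mathbb R^{2K}$.

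*Step 1: the scores are determined up to scale.* Let $\bar g$ and $\bar g^\circ$ be the scores with their coordinate means subtracted. We have $\bar g\not\equiv0$, since $f$ is close to $f^\circ$. Let $\tilde g$ be the positive multiple of $\bar g$ whose coefficient vector has norm one.

For $i\ne j$, fix a ball $B_{ij}$ in the hyperplane $\{g^\circ_i=g^\circ_j\}$ such that $i,j$ are the two top labels of $g^\circ$ in a fixed neighborhood of $B_{ij}$. Let $\mu=\max_{B_{ij}}|\tilde g_i-\tilde g_j|$, which is $O(1)$.

Shrink $B_{ij}$ by a factor $1/4$ toward a maximizer. On the resulting ball, the affine function $\tilde g_i-\tilde g_j$ has absolute value at least $\mu/2$. It is $O(1)$-Lipschitz, so it keeps its sign up to distance $\Omega(\mu)$ on both sides of the hyperplane. On one of those sides, $f\ne f^\circ$. This forces $\mu=O(w)$.

Consequently, in coefficient norm,

$$
\tilde g_i-\tilde g_j=\lambda_{ij}(g^\circ_i-g^\circ_j)+O(w),\qquad\lambda_{ij}=\lambda_{ji}.
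$$

Sum this identity around any triple of labels. Since the functions $g^\circ_i$ are linearly independent, all $\lambda_{ij}$ lie within $O(w)$ of one number $\lambda$. The normalization gives $|\lambda|=\Theta(1)$, and closeness of $f$ to $f^\circ$ gives $\lambda>0$. Thus

$$
\bar g=TG,\qquad G=\bar g^\circ+e,
$$

for some $T>0$ and an affine map $e$ with coefficients $O(w)$.

The Gaussian vector $\bar g^\circ$ is nondegenerate on the sum-zero hyperplane. Its mean and covariance differ from those of $G$ by $O(w)$. Their densities therefore satisfy

$$
\frac{p_G(u)}{p_{\bar g^\circ}(u)}=1+O(w^{1/2})\qquad\text{for }|u|=O(w^{-1/4}).\tag{8}
$$

*Step 2: removal of atypical points.* Put $a=w^{1/K}$. Let $N'$ be the subset of $N$ on which $|x|\le w^{-1/4}$ and $|z_i-z_j|>2a$ for all distinct $i,j\ge2$. Conditional on $z_2,\dots,z_K$, the event $N$ has probability $O(w)$. Together with the Gaussian tail bound, this gives $\mathbb P(N\setminus N')=O(wa)$.

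Let $m_2\le\dots\le m_K$ be the gaps between the largest coordinate of $G$ and the others. On $N'$ we have $|e(x)|=O(w^{3/4})=o(a)$. So on $N'$, label $1$ is one of the two top labels of $G$, and $m_2\le a/2$ and $m_3>a$. By (7), it suffices to prove

$$
\mathbb P(E\cap N')\le2c\,\mathbb P(E)+O(w^2).\tag{9}
$$

*Step 3: case 2.* We have $E=\{G\in S\}$ for a permutation-invariant set $S$. Let $S'$ be its intersection with a centered ball of radius $O(w^{-1/4})$ that contains $G(N')$. Since $\Lambda=1$, the coordinates of $\bar g^\circ$ are exchangeable. Using (8) twice,

$$
\begin{aligned}
\mathbb P(E\cap N')&\le(1+o(1))\,\mathbb P(\bar g^\circ\in S',\ \text{label 1 is in the top two})\\
&=(1+o(1))\tfrac2K\,\mathbb P(\bar g^\circ\in S')\le(1+o(1))\tfrac2K\,\mathbb P(E).
\end{aligned}
$$

Since $c>1/K$, this proves (9).

*Step 4: case 1.* We may assume that $E\cap N'$ is nonempty, so $\tau>0$. The rule rejects exactly when $\sum_{j=2}^Ke^{-Tm_j}\ge\tau^{-1}-1$. Let $t\le a/2$ be the supremum of $m_2$ over $E\cap N'$. Then

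$$
\tau^{-1}-1\le e^{-Tt}+(K-2)e^{-Ta}.\tag{10}
$$

Each $G_1-G_j$, $j\ge2$, has standard deviation at least $\Lambda$ for small $w$. Hence

$$
\mathbb P(E\cap N')\le\sum_{j\ge2}\mathbb P(|G_1-G_j|\le t)\le Kt/\Lambda=2cp_Kt.\tag{11}
$$

This proves (9) if $t<w^2$, so suppose $t\ge w^2$.

We first show that $T$ is large. Put $\mu=\min\{a,1/T\}/4$. We have $K-1\le2(K-2)$, and $1-e^{-u}\ge\min\{u,1\}/2$ for $u\ge0$. Every point with $m_K\le\mu$ therefore satisfies

$$
\sum_{j=2}^Ke^{-Tm_j}\ge(K-1)(1-T\mu)\ge1+(K-2)e^{-Ta},
$$

and it is rejected by (10). By (8), these points have probability $\Omega(\mu^{K-1})$. Since $\mathbb P(E)=O(w)$, we obtain $\mu=O(w^{1/(K-1)})=o(a)$. It follows that $T\ge1$ and $Ta=\Omega(w^{-1/(K(K-1))})$.

For small $w$, we now have

$$
e^{-Tt/2}\ge e^{-Tt}(1+Tt/2)\ge e^{-Tt}+\tfrac12w^2e^{-Ta/2}\ge e^{-Tt}+(K-2)e^{-Ta}.
$$

By (10), every point with $m_2\le t/2$ is rejected. On the event in (6), the vector $\bar g^\circ$ is bounded and its two top coordinates differ by at most $t/2$. So (6) and (8) give $\mathbb P(E)\ge p_Kt$. Together with (11), this proves (9). ∎

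### B.3 Proof of Theorem 9

Under the alternative, consider the linear classifier obtained by adding $\delta w\,v^\top x'$ to $g^\circ_1$. Up to ties, it predicts $1$ when $\Delta+\delta w\,v^\top x'>0$, and $j(z)$ otherwise. We bound its error in each of the three regions.

- Outside $N$, it errs only if $|v^\top x'|\ge1/\delta$. This has probability at most $2e^{-1/(2\delta^2)}$.
- In the part of $N$ labeled by fair coins, its conditional error is $1/2$.
- In the inner band, it thresholds $v^\top x'$ at a point within $\delta/4$ of zero. Conditional on $z$, its correlation with $s$ is at least $\delta/2$, so its error is at most $1/2-\delta/4$.

The inner band has probability $\Omega(\delta^2w)$, since $\Delta$ has a continuous positive density. Thus, for small $\delta$,

$$
\mathrm{OPT}\le\tfrac12\mathbb P(N)-\Omega(\delta^3w).
$$

Run the learner with $\epsilon=\delta^4w=\delta^{4K+4}$, and let $h$ be its output. Estimate

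$$
\Gamma=\mathbb E\big[\ell_c(h(x),y)-\tfrac12\mathbb 1_N\big]
$$

within $\epsilon$, using $O(\epsilon^{-2})$ fresh samples. Under the null, Lemma 15 gives $\Gamma\ge-O(\delta^4w)$. Under the alternative, $\Gamma\le-\Omega(\delta^3w)$ with probability at least $0.9$. Comparing the estimate with $-\delta^{7/2}w$ solves detection for small $\delta$.

A statistical query about $(x,y)$ becomes one about $(x',s)$ by averaging over $z$ and the coins. The final estimate is one more query, of tolerance $\epsilon$. ∎

### B.4 Proof of Corollary 10

We use the following result of Bruna et al. [22], rescaled from their parameters $\beta=1/2$ and $\gamma=2\sqrt d$. Consider samples $(x',\vartheta)$ with $x'\sim N(0,I_d)$. In one case, $\vartheta$ is independent of $x'$ and uniform on $[0,2\pi)$. In the other,

$$
\vartheta=\lambda\,v^\top x'+e\pmod{2\pi},\qquad\lambda=\sqrt{8\pi d},\quad e\sim N(0,\pi/2),
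$$

where $e$ is independent noise and $v$ is a uniformly random unit vector shared by all samples. A polynomial-time distinguisher between these cases yields a polynomial-time quantum algorithm for GapSVP within polynomial factors.

In the spirit of [12, 13], we turn the phase into a label. Draw $s\in\{\pm1\}$ with conditional mean $\sin\vartheta$. The first case gives the null. In the second, with $u\sim N(0,1)$,

$$
\mathbb E[s\operatorname{sign}(v^\top x')]=e^{-\pi/4}\,\mathbb E\sin(\lambda|u|)=e^{-\pi/4}\sqrt{\tfrac2\pi}\,e^{-\lambda^2/2}\int_0^\lambda e^{t^2/2}\,dt .
$$

The integral is at least $\int_0^\lambda(t/\lambda)e^{t^2/2}\,dt=(e^{\lambda^2/2}-1)/\lambda$. So the alternative holds at a level $\delta=\Theta(d^{-1/2})$.

Theorem 9 then calls the learner with $\epsilon=1/\mathrm{poly}(d)$, and an efficient learner would give a polynomial-time distinguisher. This proves the negative statements. The positive ones are Theorem 4 and Corollary 5. ∎

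### B.5 Proof of Corollary 11

Put $\delta=\epsilon^{1/(4K+4)}$. We use [11, Proposition 2.1] together with the degree bound for the sign function from [23]. They give an integer $m=\Omega(\delta^{-2})$ and a function $\psi:\mathbb R\to[-1,1]$ with two properties under $u\sim N(0,1)$: it is orthogonal to all polynomials of degree below $m$, and $\mathbb E[\psi(u)\operatorname{sign}(u)]\ge\delta$.

For large $d$, random choice gives $n=\lfloor d^{m/4}\rfloor$ unit vectors with $|v_i^\top v_j|\le d^{-1/4}$ for $i\ne j$. Let the $i$th alternative have $\mathbb E[s\mid x']=\psi_i(x')=\psi(v_i^\top x')$. The Hermite expansion gives $|\mathbb E\psi_i\psi_j|\le d^{-m/4}$ for $i\ne j$. The Gram matrix of the $\psi_i$ therefore has norm at most $2$.

For a query $Q(x',s)$, put $\bar Q=(Q(\cdot,1)-Q(\cdot,-1))/2$. The expectation of $Q$ under the $i$th alternative differs from its null expectation by $\mathbb E\psi_i\bar Q$, and $\sum_i(\mathbb E\psi_i\bar Q)^2\le2$. So the null expectation is a valid answer at tolerance $\nu$ for all but $2/\nu^2$ alternatives.

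The test of Theorem 9 makes $q$ queries of tolerance $\nu$ and one of tolerance $\epsilon$. Averaging over the alternatives and the randomness of the test, success with probability $2/3$ requires

$$2q/\nu^2+2/\epsilon^2\ge n/3.$$

For fixed $\epsilon$ and large $d$, this gives $q/\nu^2\ge d^{\Omega(\delta^{-2})}$. Replacing $d$ by the learner's dimension $d+K$ does not affect the bound. ∎
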